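# On the Number of Reassignments Needed to Keep an ARTMAP Hierarchy Compact

Claude

*Autonomous unpublished manuscript*

## Abstract

The match tracking anomaly of ARTMAP occurs when a perfectly learned pattern moves to another target category. It has been treated as a fault to be avoided. This article asks how many such *reassignments* an online learner must accept if its number of categories is to stay near the optimum. We study hierarchies of $L$ levels, each applying a vigilance test to its own features, and count the bottom-level categories.

With one analog feature per level, the problem is online unit clustering in $L$ dimensions under the maximum norm. Here the answer is polynomial in $L$, however long the stream. A deterministic learner with unrestricted memory and computation stays within a factor $O(L^5\log^2L)$ of the optimum, averaging $O(L^5\log L)$ reassignments per pattern. Conversely, for large $L$, every randomised learner that averages at most $L/400$ reassignments loses a factor $2^{L/20}$ on some stream. With $o(L)$ reassignments it loses $2^{L-o(L)}$. These lower bounds hold for any number of analog features per level and all vigilances strictly between 0 and 1. We also give binary two-level networks in which presenting the target first costs an exponential factor when reassignments are forbidden.

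**Keywords:** Match tracking anomaly, ARTMAP, Stability-plasticity dilemma, Category proliferation, Online unit clustering, Recourse.

## 1 Introduction

An ARTMAP network (Carpenter et al., 1991a) links input categories to target categories while both are still being formed. Bartfai (1995) showed that a familiar target may then be captured by a new category, contradicting a link that match tracking cannot correct. He called this the *match tracking anomaly* (*MTA*). He proved that presenting the input first prevents it on non-contradictory, complement coded binary data, and he described a repair that rewrites the link. His application was learning class hierarchies (Bartfai, 1994), and he left continuous inputs open. Deep ARTMAP (Melton et al., 2025) has since extended these hierarchies so that each level sees its own features.

Prevention keeps every pattern where it was first put, whereas repair lets patterns move. We ask how much movement is needed to avoid a proliferation of categories. In particular, does the need grow with the learner's lifetime?

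The closest earlier work concerns *online unit clustering* (Chan and Zarrabi-Zadeh, 2009), in which points of $\mathbb R^L$ are assigned irrevocably to clusters of diameter at most 1 in the maximum norm. The best published bounds known to us on the ratio to the optimum are $\frac53 2^{L-1}$ from above (Ehmsen and Larsen, 2013) and $\Omega(L)$ from below (Dumitrescu and Tóth, 2022). Dumitrescu and Tóth obtain $O(L^2)$ for integer points. They remark that it is unclear whether discretisation and set cover methods can substantially beat $2^L$ for real points.

If points may move, the method of Bentley and Saxe (1980) gives ratio $O(\log T)$ with $O(\log T)$ moves per point on streams of length $T$. Limited revision has also been studied for set cover (Gupta et al., 2017), facility location (Guo et al., 2020) and cluster centres (Lattanzi and Vassilvitskii, 2017; Buchbinder et al., 2025). We know of no earlier unit clustering method with a ratio subexponential in $L$ and an average number of moves independent of $T$.

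We prove three results.

- On analog data, avoiding an exponential loss takes $\Omega(L)$ reassignments per pattern (theorem 1).
- With one analog feature per level, polynomially many reassignments per pattern, on average, give a polynomial loss (theorem 2). Neither bound depends on $T$, the vigilances or the precision of the data. This is the main result. It concerns information only, and the learner is not computationally efficient.
- On binary data, without reassignments, target-first timing can be exponentially worse than input-first timing (theorem 3).

Sections 2 and 3 set up the model. Section 4 contains the theorems and proofs, section 5 discusses their limits, and section 6 concludes.

## 2 The ARTMAP hierarchy

Level $j\in\{1,\dots,L\}$, with $L\ge2$, sees $M_j$ features with values in $[0,1]$ and has vigilance $0<\rho_j<1$. A *pattern* specifies the features of all levels. Ordinary ARTMAP has two levels, with ART$_b$ above ART$_a$.

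The *size* of a set of patterns at level $j$ is the sum of the ranges of its $M_j$ features. Under complement coding and fast learning, a prototype is the bounding box of the patterns it has coded. The vigilance test requires this box to have size at most $(1-\rho_j)M_j$ (Carpenter et al., 1991b).

A *hierarchy* is a sequence of $L$ partitions of the patterns, each refining the previous one, in which every category of level $j$ passes the test of level $j$. The categories of level $L$ are its *leaves*.

A set is *admissible* if it passes all $L$ tests. Every leaf is admissible, being a subset of each of its ancestors. Conversely, any partition into admissible sets gives a hierarchy when used at every level. The least possible number of leaves, denoted OPT, is therefore the least number of admissible sets that cover the patterns. Counting all nodes instead would change our ratios by a factor of at most $L$.

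We call the levels *scalar* if every $M_j=1$. After feature $j$ is divided by $1-\rho_j$, a set is then admissible exactly when it fits in a closed axis-parallel unit cube.

## 3 Reassignments and the match tracking anomaly

Patterns arrive one per trial, and repetitions count as separate patterns. After trial $t$, a *learner* holds a hierarchy of the first $t$ patterns, with $K_t$ non-empty, named leaves. It may use any computation on these patterns, and random bits. A pattern is *reassigned* in trial $t$ if its leaf differs from its leaf after trial $t-1$.

A learner has *price* at most $c$ and *rate* at most $r$ if, for every $T$ and every stream of length $T$ fixed in advance,

$$\mathbb E K_T\le c\cdot\mathrm{OPT},\qquad \mathbb E[\text{number of reassignments}]\le rT .$$

To see the connection with the *MTA*, attach below the leaves an input module of vigilance 1 that knows each pattern by a distinct name. Its links record the assignment. A reassignment contradicts a link from a perfectly matching node, which is the situation behind the *MTA*. The rate thus counts link repairs per pattern.

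The model is more generous than ART, since boxes shrink when patterns leave and empty nodes cost nothing. Consider any fast-learning network that codes each pattern on arrival, only enlarges its boxes, and keeps its links between levels. Leaving each pattern in the leaf that first coded it gives a learner of rate 0. Our lower bounds therefore apply whatever choice function or search process the network uses.

## 4 Conditions for compact learning

### 4.1 Conditions under which a hierarchy can *never* be kept compact

Write $V(a)=\sum_{i=0}^a\binom Li$.

**Theorem 1** *Fix any numbers of analog features $M_j\ge 1$ and any vigilances in $(0,1)$. For integers $1\le g,h\le L$, every learner of rate $r<gh/(4L)$ has price at least*

$$\frac{2^{L-1}}{V(g-1)\,V(h)}. \tag{1}$$

*In particular, the price is at least $2^{L/20}$ if $r\le L/400$ and $L$ is large, and at least $2^{L-o(L)}$ if $r=o(L)$.*

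For scalar levels a fixed unit grid has price at most $2^L$ at rate 0. So $o(L)$ reassignments per pattern do not improve even the base of the exponential.

Dumitrescu and Tóth (2022) spoil clusters by perturbing a random coordinate. We nest such perturbations on $h$ time scales, so that repairs made on one scale must be made again on the next.

**Proof:** Represent $x\in\mathbb R^L$ by giving all features of level $j$ the value $(1-\rho_j)x_j$. Admissible sets are then those that fit in a unit cube. Let $\eta=\min_j\rho_j$. All coordinates below lie in $[0,1+\eta]$, so all features lie in $[0,1]$.

*The stream.* Take a complete $B$-ary tree of height $h$, where $B=L^22^{L+1}$. Number its non-root nodes $1,2,\dots$ in pre-order, and put $\varepsilon_v=\eta4^{-i}$ if $v$ has number $i$. The $\varepsilon$'s of all nodes numbered after $v$ sum to less than $\varepsilon_v/3$. Give each non-root node an independent uniform coordinate $j(v)$.

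Traverse the tree depth first, keeping an offset $c\in\mathbb R^L$ that starts at 0. At a bottom node $w$, present one pattern $x$ for each $S\subseteq\{1,\dots,L\}$:

$$x_j=c_j+\varepsilon_w/2\quad(j\in S),\qquad x_j=c_j+1\quad(j\notin S).$$

Write $S(x)=S$, and say that $x$ belongs to $w$ and to its ancestors. On finishing a non-root node $v$, add $\varepsilon_v$ to $c_{j(v)}$.

*The optimum.* Let $c^*$ be the final offset. For a pattern $x$ presented at $w$, let $I(x)$ consist of those $j\in S(x)$ that equal $j(v)$ for one of the $h$ non-root nodes $v$ to which $x$ belongs. There are three cases.

- If $j\in I(x)$, then $x_j\in[0,1]$.
- If $j\in S(x)\setminus I(x)$, then $c_j$ later grows by less than $\varepsilon_w/3$, so $x_j\in[c_j^*,c_j^*+1]$.
- If $j\notin S(x)$, then $x_j\in[c^*_j,c^*_j+1]$, because $c_j$ grows by less than 1.

Patterns with the same $I(x)$ therefore form an admissible set, and $\mathrm{OPT}\le V(h)$.

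*Conflicts.* Suppose that $y$ belongs to $u$ and $j=j(u)\in S(y)$. If $x$ is presented after $u$ is finished and $j\notin S(x)$, then

$$x_j-y_j\ge1+\varepsilon_u/2>1. \tag{2}$$

*Counting reassignments.* Suppose that the price is below (1). Averaging over the random stream as well, we have $\mathbb EK_t\le2^{L-1}/V(g-1)$ for all $t$.

Fix a node with children $u_1,\dots,u_B$, each having $p$ patterns. Let $t_b$ be the last trial of $u_b$. For a leaf $C$ of the learner at time $t_b$, define

$$J_b(C)=\{j(u_a): a<b,\ C\text{ holds a pattern }y\text{ of }u_a\text{ with }j(u_a)\in S(y)\}.$$

By (2), each pattern $x$ of $u_b$ in $C$ has $J_b(C)\subseteq S(x)$. Call $x$ *loose* if $|S(x)\setminus J_b(C)|\ge g$, and *exposed* if $j(u_b)\in S(x)\setminus J_b(C)$.

The patterns of $u_b$ in $C$ that are not loose have at most $V(g-1)$ different sets $S$. Each set occurs $p2^{-L}$ times in $u_b$. Hence the expected number of loose patterns is at least $p/2$. The coordinate $j(u_b)$ affects only later patterns, so it is independent of everything used to define looseness. The expected number of exposed patterns of $u_b$ is thus at least $pg/(2L)$.

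Call $b$ *lucky* if some exposed pattern of $u_b$ stays in its leaf $C$ from time $t_b$ to time $t_B$, and associate with $b$ one such pair $(C,j(u_b))$. Two lucky indices $b<b'$ have different pairs, because the pattern that stays puts $j(u_b)$ into $J_{b'}(C)$. There are therefore at most $LK_{t_B}$ lucky indices. In expectation this is at most $L2^{L-1}=B/(4L)$.

For every other $b$, all exposed patterns of $u_b$ are reassigned during $(t_b,t_B]$. In expectation this accounts for at least

$$\frac{Bpg}{2L}-\frac{Bp}{4L}\ge\frac{g}{4L}\,Bp$$

reassignments. For a given pattern, the time intervals used at its different ancestors are disjoint. Summing over all internal nodes gives at least $ghT/(4L)$ expected reassignments, contradicting the rate.

For the last two assertions take $g=h=\lfloor2\sqrt{rL}\rfloor+1$. Use $V(a)\le2^{LH(a/L)}$ for $a\le L/2$, where $H$ is the binary entropy, together with $H(0.1)<0.47$. □

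### 4.2 Conditions under which a hierarchy *can* be kept compact

**Theorem 2** *For $L$ scalar levels with any vigilances in $(0,1)$, there is a deterministic learner of price $O(L^5\log^2L)$ and rate $O(L^5\log L)$. The implied constants are absolute, and the learner need not know the length of the stream.*

The proof replaces real coordinates by integer labels that change rarely (section 4.2.1). Labels that approximate the average of many good solutions reduce the task to a finite covering problem (section 4.2.2). That problem can be solved with few reassignments (section 4.2.3). Section 4.2.4 combines these steps so that the rate does not depend on OPT. We begin with two preparations.

*Regions.* We use shifted grids, as in Hochbaum and Maass (1985). For $i=0,\dots,L$, cut space into boxes by the walls $x_j\equiv3i\pmod{3L+3}$. Each coordinate of a pattern is within distance 1 of a wall for at most one $i$. So for some $i$ the pattern is farther than 1 from every wall. Send it to its box for the least such $i$, and call that box its *region*.

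Members of an admissible set that use the same $i$ have the same region. The optima of the regions therefore sum to at most $(L+1)\mathrm{OPT}$. We run a separate learner in each region, and from now on consider one region. Its optimum is at most $(3L+3)^L$.

*Positions and cuts.* Write $x_j=k_j+f_j$, with $k_j$ an integer and $0\le f_j<1$. The *position* of $x$ in coordinate $j$ is the pair $(f_j,-k_j)$. Pairs are ordered lexicographically.

A unit cube with $j$th side $[\kappa_j+\theta_j,\kappa_j+\theta_j+1]$, where $\kappa_j$ is an integer and $0\le\theta_j<1$, has the *cut* $(\theta_j,-\kappa_j-\frac12)$ in that coordinate. No cut equals the position of a pattern. The side contains $x_j$ exactly when either

- $k_j=\kappa_j$ and $x$ lies after the cut, or
- $k_j=\kappa_j+1$ and $x$ lies before the cut.

For a given $n$, a *plan* is a list of $n$ unit cubes that covers all patterns seen so far. The set of plans can only shrink as patterns arrive.

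#### 4.2.1 Labels that change rarely

The first lemma adapts the classical finite-length argument for Fejér monotone sequences (see Bauschke and Combettes, 2011, chapter 5).

**Lemma 1** *Non-empty sets $\mathcal P_1\supseteq\dots\supseteq\mathcal P_T$ and finite index sets $I_1\subseteq\dots\subseteq I_T$ are revealed in turn. Each index $i$ comes with a weight $\omega_i>0$ and a real function $a_i$ on $\mathcal P_1$ taking finitely many values. One can maintain integers $\gamma_i$, each starting at 0, such that:*

*(a) at each time $t$, some random $P\in\mathcal P_t$ satisfies $|\gamma_i-\mathbb Ea_i(P)|\le2$ for all $i\in I_t$;*

*(b) if $\gamma_i$ changes $c_i$ times, then $\sum_i\omega_ic_i\le\sum_i\omega_ia_i(P^*)^2$ for every $P^*\in\mathcal P_T$.*

**Proof:** Keep a real vector $y$ whose new coordinates start at 0, and use the norm $\|y\|^2=\sum\omega_iy_i^2$. At time $t$, replace $y$ by its nearest point $y'$ in the polytope

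$$\operatorname{conv}\{a(P):P\in\mathcal P_t\}+[-1,1]^{I_t}.$$

Whenever $|\gamma_i-y'_i|>1$, reset $\gamma_i$ to an integer nearest to $y'_i$. This gives (a).

Put $a^*=a(P^*)$ and $s_i=\operatorname{sign}(y_i-y_i')$. The polytope contains $a^*+s$, so $\|y'-a^*-s\|\le\|y-a^*-s\|$. Expanding the squares gives

$$2\sum_i\omega_i|y_i-y'_i|\le\|y-a^*\|^2-\|y'-a^*\|^2 .$$

A new index adds $\omega_i(a_i^*)^2$ to $\|y-a^*\|^2$. The total weighted movement is therefore at most $\frac12\sum\omega_i(a_i^*)^2$. Each change of $\gamma_i$ requires $y_i$ to have travelled more than $\frac12$ since the previous change, or since the start. This gives (b). □

#### 4.2.2 From labels to a finite covering problem

Let $D=64L$, and let $\Phi$ be a positive integer. Suppose that each pattern carries integer *labels* $\lambda_1,\dots,\lambda_L\in[-2,\Phi+2]$. Its *type* is $(k_j,\lambda_j)_{j\le L}$.

A *frame* $(\kappa_j,u_j)_{j\le L}$ is the set of types that satisfy, for every $j$,

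$$(k_j=\kappa_j\text{ and }\lambda_j\ge u_j+3)\quad\text{or}\quad(k_j=\kappa_j+1\text{ and }\lambda_j\le u_j-2).$$

Here $u_j$ is an integer in $[-5,\Phi+4]$, and $\kappa_j$ takes the $3L+4$ values relevant to the region. The numbers $N$ of types and $m$ of frames satisfy

$$N,m\le\big((3L+4)(\Phi+10)\big)^L. \tag{3}$$

A *fractional cover* of a collection of types gives non-negative masses to frames so that the frames containing each of these types have total mass at least 1.

**Lemma 2** *Let $X$ be a set of patterns seen so far, and $P$ a random plan. For each $j$, let $\varphi_j^P$ be a non-decreasing function of the position in coordinate $j$, with values in $[0,\Phi]$ and mean $\varphi_j$. Assume that each $x\in X$ satisfies:*

*(i) $|\lambda_j(x)-\varphi_j(x)|\le2$ for all $j$;*

*(ii) with probability at least $7/8$, we have $|\varphi_j^P(x)-\varphi_j^P(y)|\ge D$ for all $j$ and all $y\in X$ separated from $x$ in coordinate $j$ by a cut of $P$.*

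*Then the members of $X$ in any frame form an admissible set, and the types of $X$ have a fractional cover of mass at most $2n$.*

**Proof:** Let $x,y$ lie in one frame. If $k_j(x)=k_j(y)$, then $|x_j-y_j|<1$. If $k_j(y)=k_j(x)+1$, then $\lambda_j(x)\ge\lambda_j(y)+5$, so $\varphi_j(x)>\varphi_j(y)$. Thus $y$ lies before $x$, which gives $f_j(y)\le f_j(x)$ and $0<y_j-x_j\le1$. This proves admissibility.

Turn each cube of $P$ that meets $X$ into a frame with the same $\kappa$. In coordinate $j$, let $p$ be the last member of $X$ before its cut and $q$ the first after it. Put $b=(\varphi_j(p)+\varphi_j(q))/2$ and $u_j=\lfloor b\rfloor$. If $p$ does not exist take $u_j=-5$, and if $q$ does not exist take $u_j=\Phi+4$. In these two cases no member of the cube is lost in coordinate $j$.

Suppose that $x\in X$ lies in the cube but fails the frame's $j$th condition.

- If $x$ lies after the cut, then $\varphi_j(x)\le b+4$. Hence $\varphi_j(p)=2b-\varphi_j(q)\ge2b-\varphi_j(x)\ge\varphi_j(x)-8$.
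- If $x$ lies before the cut, then $\varphi_j(x)\ge u_j-3\ge b-4$. In the same way, $\varphi_j(q)\le\varphi_j(x)+8$.

In both cases a cut separates $x$ from some $y\in X$ with $|\varphi_j(y)-\varphi_j(x)|\le8$. Let $y^-$ and $y^+$ be the first and last members of $X$ satisfying this inequality. They do not depend on the outcome of $P$.

On the event in (ii), the failure implies $\varphi_j^P(y^+)-\varphi_j^P(y^-)\ge D$. This difference is non-negative and has mean at most 16. By Markov's inequality it reaches $D$ with probability at most $1/(4L)$.

Thus $x$ lies in one of the frames obtained from $P$ with probability at least $1-\frac18-\frac14>\frac12$. Give each frame twice the expected number of cubes that are turned into it. □

#### 4.2.3 Maintaining the finite cover

The steps below follow the online set cover algorithm of Alon et al. (2009), and rebuilding in layers is a standard device. What we need in addition is that neither bound depends on the number of items.

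**Lemma 3** *Fix $N\ge2$ types and $m$ frames. Items, each with a type, are inserted and deleted in rounds. Suppose that after each round the types present have a fractional cover of mass at most $\nu$. One can deterministically keep every item assigned to a frame containing its type, using $O(\nu\log(4m)\log N)$ frames at any time. The total number of reassignments is $O(\log N)$ times the number of insertions and deletions.*

**Proof:** If $s$ items have type $z$, represent them by the *tokens* $(z,1),\dots,(z,s)$. Each insertion or deletion is an *update* of one token.

*Steps.* Keep a list of open frames, initially empty, and weights $w(F)$, initially $1/(2m)$. Put $w(z)=\sum_{F\ni z}w(F)$ and $R=\lfloor2\ln N\rfloor+1$. A type is *uncovered* if no open frame contains it. We maintain

$$\sum_{z\text{ uncovered}}e^{R(w(z)-1/2)}\le N. \tag{4}$$

This holds initially, and it implies $w(z)<1$ for every uncovered $z$.

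A *step* acts on a non-empty set $U$ of uncovered tokens. Let $\alpha(F)$ be the fraction of $U$ whose type lies in $F$. Increase $w(F)$ by $\Delta(F)=\alpha(F)w(F)$. The sum of the increases is the average of $w(z)$ over $U$, so it is less than 1.

Imagine $R$ independent draws, each opening $F$ with probability $\Delta(F)$ and otherwise opening nothing. If $w(z)$ has increased by $\delta$, then $z$ stays uncovered with probability at most $e^{-R\delta}$. The left side of (4) therefore does not increase in expectation. The step opens at most $R$ frames for which it does not increase.

Steps are kept on a stack. Removing steps from the top restores the earlier weights and open frames.

*Height of the stack.* A weight changes only when it is below 1, so it stays below 2. Since $1+\alpha\ge2^\alpha$ on $[0,1]$, the values $\alpha(F)$ over the stack sum to at most $\log_2(4m)$ for each $F$.

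Suppose that every step on the stack still has at least half of its tokens present. If $\mu$ is the current fractional cover, each step then has $\sum_F\mu(F)\alpha(F)\ge\frac12$. Hence

$$\text{number of steps on the stack}\le2\nu\log_2(4m). \tag{5}$$

*Layers.* Divide the stack into layers $\dots,2,1,0,-1$, with higher-numbered layers deeper in the stack. Initially all are empty and count as just built. For $i\ge0$, the token $(z,s)$ is *relevant* to layer $i$ if

$$2^i/N\le s\le2^{i+2}.$$

Each token is relevant to at most $\log_2N+3$ layers.

To build layer $i\ge0$, repeatedly make a step on all uncovered relevant tokens, as long as there are at least $2^{i+1}$ of them. The layer *expires* once $2^i$ updates of relevant tokens have occurred since it was built. To build layer $-1$, make steps on all uncovered tokens until none remains. This layer expires at every update.

After a non-empty round, find the highest expired layer $i$. Remove the layers numbered at most $i$, and rebuild them in decreasing order. Assign each item to the earliest open frame containing its type.

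Every retained or new step has at least half of its tokens present. So (5) holds throughout the rebuilding. This proves that the rebuilding terminates, and it bounds the number of frames.

*Reassignments.* Let layer $i\ge0$ be unexpired, and consider the types not covered by layers numbered at least $i$. They have fewer than $2^{i+1}+2^i$ tokens relevant to layer $i$. None of them has $2^{i+2}$ or more items, since it alone would then exceed this count. Their irrelevant tokens thus have $s<2^i/N$, and number at most $2^i$. Altogether these types have fewer than $2^{i+2}$ items.

Consequently, when $i$ is the highest expired layer, fewer than $2^{i+3}$ items that remain present are reassigned. For $i\ge0$, charge these to the at least $2^i$ updates that made the layer expire. For $i=-1$, charge them to any update in the round. Each update is charged at most $8(\log_2N+3)+4$ in total. □

#### 4.2.4 Proof of theorem 2

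The obvious choice of $\varphi_j^P(x)$ counts the cuts before $x$, but lemma 1 then allows a number of label changes per pattern that grows like $n^2$. We use this choice only for a small set of flagged patterns. For the others, earlier data divide the axis so finely that two bits per coordinate suffice.

*Epochs and windows.* Let $n$ be the least power of two that is at least the region's current optimum. Let $\tau$ be the least power of two that is at least its current number of patterns. An *epoch* is a maximal period in which both are constant. At its start, all earlier patterns are partitioned optimally, and they then stay put for the epoch. Set

$$\omega=Ln^2D^2,\qquad Q=\text{the least power of two}\ \ge512\,nL\omega,\qquad W=\max(1,\tau/Q).$$

Since $n\le2(3L+3)^L$, we have $\log Q=O(L\log L)$.

Divide the epoch into at most $Q$ *windows* of $W$ patterns, the last possibly incomplete. A completed window becomes a block, and blocks of equal length are merged, as in Bentley and Saxe (1980). Each new block is partitioned optimally. This uses $O(n\log Q)$ leaves and $O(\log Q)$ reassignments per pattern.

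If $W=1$, nothing more is needed. Otherwise we must handle the current window. The structures below are started afresh in each window.

*Slabs.* At the start of a window, sort all earlier patterns by position in coordinate $j$, and put a *fence* at every $W$th one. For a position or cut $p$, let $\sigma_j(p)\le Q$ be the number of fences at or before $p$. A *slab* is a set on which $\sigma_j$ is constant.

A pattern is *enclosed* by a plan if, in some coordinate, its slab contains cuts of the plan on both sides of it.

Fix a plan $P^*$ that is valid at the end of the epoch. It is used only in the analysis. We claim that

$$P^*\text{ encloses at most }2nLW\text{ patterns of the epoch}, \tag{6}$$

where each pattern is judged by the slabs of its own window.

Indeed, an enclosed pattern lies in a gap between consecutive cuts that contains no fence. Such a gap held fewer than $W$ patterns when the window began. A given gap receives fewer than $2W$ patterns during all windows that begin in this way. There are fewer than $nL$ gaps, which proves (6).

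*Ordinary patterns.* For each pattern $x$ of the window, define

$$a_{x,j}(P)=D\cdot\mathbf 1[\text{some cut in the slab of }x\text{ lies before }x]+D\cdot\mathbf 1[\text{no cut in that slab lies after }x],$$

where cuts and slabs refer to coordinate $j$. Also define

$$a_{x,0}(P)=16\cdot\mathbf 1[P\text{ encloses }x].$$

Apply lemma 1 to the shrinking set of plans, with weight $\omega$ on each index $(x,0)$ and weight 1 on the others. *Flag* $x$ for the rest of the window when $\gamma_{x,0}$ first changes. For unflagged patterns put

$$\varphi_j^P(x)=3D\sigma_j(x)+a_{x,j}(P),\qquad\lambda_j(x)=3D\sigma_j(x)+\gamma_{x,j}.$$

We check the hypotheses of lemma 2 with $\Phi=3D(Q+1)$. Both indicators are non-decreasing within a slab, and passing to a later slab increases $\varphi_j^P$ by at least $D$. So $\varphi_j^P$ is non-decreasing. Condition (i) is lemma 1(a).

For an unflagged $x$ we have $\mathbb Ea_{x,0}\le2$, so $x$ is enclosed with probability at most $1/8$. Suppose that it is not enclosed, and that a cut separates it from $y$. Either the two lie in different slabs, or one of the two indicators differs between them. Their values therefore differ by at least $D$, which is (ii).

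*Flagged patterns.* Run a second copy of lemma 1, with all weights 1. When $x$ is flagged, add the $L$ functions

$$\varphi_j^P(x)=D\cdot(\text{number of cuts of }P\text{ before }x\text{ in coordinate }j).$$

Use the integers of this copy as labels. The values are at most $nD\le\Phi$, and (ii) holds with probability 1. Lemma 2 thus applies to the flagged patterns too.

Run one copy of lemma 3 on the unflagged patterns and another on the flagged ones, both with $\nu=2n$. A change of type is a deletion followed by an insertion. Each frame in use serves as a leaf, and lemma 2 shows that it is admissible after every trial.

*The price.* By (3), both $\log N$ and $\log m$ are $O(L^2\log L)$. The region therefore uses $O(nL^4\log^2L)$ leaves, and $n$ is less than twice its optimum. Summing over regions gives price $O(L^5\log^2L)$.

*The rate.* Consider a window with $W'$ patterns, of which $P^*$ encloses $Z$. By lemma 1(b), the weighted number of changes in the first copy is at most

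$$E=4D^2LW'+256\,\omega Z .$$

At most $E/\omega$ patterns are therefore flagged. The second copy makes at most $(E/\omega)L(nD)^2=E$ changes. So the two covers receive $O(W'+E)$ updates.

If the epoch has $T_e$ patterns, then (6) and the choice of $Q$ give

$$\sum_{\text{windows}}E\le4D^2LT_e+512\,\omega nLW\le4D^2LT_e+\tau .$$

By lemma 3, the epoch has $O\big((L^3T_e+\tau)L^2\log L\big)$ reassignments. This bound also absorbs the patterns that change type or are flagged, the blocks, and the initial repartition.

If the region receives $T$ patterns, the distinct values of $\tau$ sum to at most $4T$, and $n$ changes $O(L\log L)$ times. The sum of $\tau$ over all epochs is thus $O(TL\log L)$. The total number of reassignments is $O(TL^5\log L)$, and summing over regions completes the proof. □

### 4.3 Timing and compactness

We return to binary patterns and two levels, the setting of Bartfai (1995). A learner is *target-first* if it fixes a new pattern's ART$_b$ category before seeing its ART$_a$ features. An *input-first* learner may use both, which is the freedom that priming provides.

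**Theorem 3** *For every integer $s\ge4$ there is a binary two-level network with $M=9s+5$ features in which every target-first learner of rate 0 has price at least $2^{s/2-1}$, even on non-contradictory streams. Some input-first learner of rate 0 has price $O(M^2)$.*

**Proof:** The upper bound applies a known result. For a known family of $m$ subsets of an $N$-element set, there is a deterministic online covering algorithm with ratio $O(\log m\log N)$ (Alon et al., 2009). Use the admissible subcubes, with $N=2^M$ and $m\le3^M$. Leave each pattern in the first chosen subcube that contains it.

For the lower bound, let the targets be the pairs $b=(y,z)$ with $y,z\in\{0,1\}^s$. A *line* is a row (fixed $y$) or a column (fixed $z$). Give the $2^{s+1}$ lines binary names of length $5(s+1)$ at pairwise Hamming distance greater than $s$. A greedy choice succeeds, since each name excludes at most $2^{5(s+1)H(1/5)}<2^{4(s+1)}$ words.

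Present every target once. A fair coin selects its row or its column, and the input consists of $b$ followed by the name of that line. All inputs are distinct. Set both vigilances to permit size at most $s$. A set of patterns is then admissible exactly when they all have the same selected line, so $\mathrm{OPT}\le2^{s+1}$.

Let $\Lambda$ be the final number of pairs (ART$_b$ category, selected line) that occur. There are at least $\Lambda$ leaves. Call a pattern *free* if its chosen category has already occurred with both its row and its column. The category is chosen before the coin is revealed, so every other pattern creates a new pair with probability at least $\frac12$.

A category holds at most $2^s$ targets. If it eventually occurs with $p$ rows and $q$ columns, its number of free patterns is at most

$$\min(pq,2^s)\le2^{s/2}\sqrt{pq}\le2^{s/2-1}(p+q).$$

Hence $2\,\mathbb E\Lambda\ge4^s-2^{s/2-1}\mathbb E\Lambda$. For $s\ge4$ this gives $\mathbb E\Lambda\ge2^{3s/2}$. Dividing by $2^{s+1}$ proves the claim. □

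## 5 Discussion

The two remedies for the *MTA* have different reach. On binary data, seeing the input first permits a polynomial price without any reassignment. On deep analog hierarchies no timing does so, since theorem 1 already lets the learner see the whole pattern. Some repair is then unavoidable, and for scalar levels theorem 2 bounds the amount needed.

The results have the following limits.

1. The learner of theorem 2 stores its patterns and solves hard covering problems exactly. It is not a neural implementation. Its bounds improve on the $O(\log T)$ method only for extremely long streams.
2. Its rate is an average over patterns. We do not bound the reassignments of each individual pattern.
3. Theorem 2 needs scalar levels, because frames stay admissible through order comparisons alone. Levels with several analog features remain open.
4. The streams of theorem 1 are exponentially long and use exponentially many bits of precision. They also need different features at different levels, so the theorem does not cover auto-associative hierarchies.

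## 6 Conclusion

For hierarchies of $L$ scalar analog levels, the average number of reassignments per pattern needed to stay within a polynomial factor of the optimum lies between $\Omega(L)$ and $O(L^5\log L)$. Forbidding reassignments costs an exponential factor in the worst case. With unrestricted computation, a fixed allowance per pattern keeps the hierarchy compact for as long as learning continues. The exact exponent, and the existence of an efficient learner with this guarantee, remain open.

## References

Alon, N., Awerbuch, B., Azar, Y., Buchbinder, N., and Naor, J. (2009). The online set cover problem. *SIAM Journal on Computing*, 39(2):361–370.

Bartfai, G. (1994). Hierarchical clustering with ART neural networks. In *Proceedings of the IEEE International Conference on Neural Networks*, volume 2, pages 940–944.

Bartfai, G. (1995). On the match tracking anomaly of the ARTMAP neural network. Technical Report CS-TR-95/1, Victoria University of Wellington.

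Bauschke, H. H. and Combettes, P. L. (2011). *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer.

Bentley, J. L. and Saxe, J. B. (1980). Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1(4):301–358.

Buchbinder, N., Levin, R., and Yang, Y. (2025). Competitively consistent clustering. arXiv:2508.10800.

Carpenter, G., Grossberg, S., and Reynolds, J. (1991a). ARTMAP: Supervised real-time learning and classification of nonstationary data by a self-organizing neural network. *Neural Networks*, 4:565–588.

Carpenter, G., Grossberg, S., and Rosen, D. (1991b). Fuzzy ART: Fast stable learning and categorization of analog patterns by an adaptive resonance system. *Neural Networks*, 4:759–771.

Chan, T. M. and Zarrabi-Zadeh, H. (2009). A randomized algorithm for online unit clustering. *Theory of Computing Systems*, 45(3):486–496.

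Dumitrescu, A. and Tóth, C. D. (2022). Online unit clustering and unit covering in higher dimensions. *Algorithmica*, 84. arXiv:1708.02662.

Ehmsen, M. R. and Larsen, K. S. (2013). Better bounds on online unit clustering. *Theoretical Computer Science*, 500:1–24.

Guo, X., Kulkarni, J., Li, S., and Xian, J. (2020). The power of recourse: Better algorithms for facility location in online and dynamic models. arXiv:2002.10658.

Gupta, A., Krishnaswamy, R., Kumar, A., and Panigrahi, D. (2017). Online and dynamic algorithms for set cover. In *Proceedings of STOC*.

Hochbaum, D. S. and Maass, W. (1985). Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32(1):130–136.

Lattanzi, S. and Vassilvitskii, S. (2017). Consistent k-clustering. In *Proceedings of ICML*.

Melton, N. M., Brito da Silva, L. E., Petrenko, S., and Wunsch, D. C. (2025). Deep ARTMAP: Generalized hierarchical learning with adaptive resonance theory. arXiv:2503.07641.
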